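# A SHORT CONVERGENCE PROOF FOR THE SUPER-HALLEY ITERATION WITH A FIXED BILINEAR OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Hernández and Salanova proved a Kantorovich-type theorem for the iteration obtained from the super-Halley method when the second derivative is replaced by a fixed bilinear operator. The theorem assumes a Lipschitz first derivative, and that the initial residual and the bilinear operator are small enough. We give a short, self-contained proof. Each step is the mean of two Newton-like steps, and the comparison with the quadratic majorant reduces to the inequality between the arithmetic and geometric means. The proof also doubles the admissible size of the bilinear operator. All the original conclusions are recovered, except that one strict inequality must be weakened in a boundary case where it is false.

*AMS subject classification:* 47J25, 65J15.

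*Key words:* Nonlinear equations, Banach space, super-Halley method, semilocal convergence, majorizing sequences, error bounds.

## 1 Introduction.

Let $F:\Omega\subseteq X\to Y$ be a Fréchet differentiable operator, where $X$ and $Y$ are Banach spaces and $\Omega$ is open and convex. We are interested in approximating a solution of

$$F(x)=0. \tag{1.1}$$

Third-order processes such as the super-Halley method [4] need $F''$ at every step. Ezquerro [1] put a fixed bilinear operator in place of $F''$ in Chebyshev's method, and Hernández and Salanova [5] did the same in the super-Halley method. Their main result [5, Theorem 2.4] gives convergence, uniqueness and error bounds under Kantorovich-type conditions, with $F'$ only Lipschitz continuous.

The only proof of that theorem known to us is the original one. Its scalar part differentiates the iteration function, derives rational recurrences for the distances to the roots of a quadratic majorant, and uses the monotonicity of an auxiliary function. Its operator part is an induction on six statements, closed by a chain of estimates for the residual.

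Our aim is a proof that needs none of these calculations. We write each step as the mean of two vectors, and bound them separately by numbers $u\le v$. The scalar analysis then reduces to the remark that $u$ is Newton's step and $v$ does not reach the root. The induction has two statements, and it closes because $uv\le\left(\frac{u+v}{2}\right)^2$.

Several ingredients are borrowed. The majorant principle is Kantorovich's [6]. The normalization and the form of the induction hypothesis are those used for Newton's method by Ferreira and Svaiter [2]. The error bound for Newton's method on a quadratic is classical [3, 7]. The majorant, the identity for the linearized residual and, in substance, the uniqueness argument come from [5], where the two linear operators that we invert also appear in a numerical example. What we add is the use of the two means to organize the proof, and the better constant that results. No convergence result from these works is assumed.

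Section 2 contains the theorem and its proof. In Section 3 we show that the new constant is optimal for the majorization of the steps, and we revisit an example from [5].

## 2 The iteration as a mean of two steps.

Let $A:X\times X\to Y$ be a bounded bilinear operator, not necessarily symmetric, and write $Ay$ for the linear operator $A(y,\cdot)$. The iteration of [5] is

$$x_{n+1}=x_n-\Big[I+\tfrac12L_n(I-L_n)^{-1}\Big]\Gamma_nF(x_n),\qquad n\ge0, \tag{2.1}$$

where $\Gamma_n=F'(x_n)^{-1}$ and $L_n=\Gamma_nA\Gamma_nF(x_n)$. The bracket equals $\frac12[I+(I-L_n)^{-1}]$. If $y_n=-\Gamma_nF(x_n)$ is Newton's step, then $I-L_n=\Gamma_n[F'(x_n)+Ay_n]$. So (2.1) is the same as $x_{n+1}=x_n+\frac12(y_n+z_n)$, where

$$F(x_n)+F'(x_n)y_n=0,\qquad F(x_n)+[F'(x_n)+Ay_n]z_n=0, \tag{2.2}$$

and the step is defined exactly when the two linear operators in (2.2) are invertible.

We write $B(x,r)$ and $\overline{B(x,r)}$ for the open and closed balls. Our hypotheses, with constants $a,b,K,N>0$ and $\alpha\ge0$, are the following.

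(I) $x_0\in\Omega$, and $F'(x_0)$ has a bounded inverse $\Gamma_0$.

(II) $\|\Gamma_0(F'(x)-F'(y))\|\le K\|x-y\|$ for all $x,y\in\Omega$.

(III) $\|\Gamma_0A\|\le\alpha/b$ and $\|\Gamma_0F(x_0)\|\le a/b$.

(IV) $2aK<b$ and $b+\dfrac{2\alpha}{K}\le N\le\dfrac{b^2}{2aK}$.

The hypotheses of [5, Theorem 2.4] imply these. Indeed, they contain (I)–(III), the condition $b+4\alpha/K\le N\le b^2/(2aK)$, and the condition $0\le\alpha<b(b-2aK)/(8a)$, which forces $2aK<b$. Under (IV), $\alpha$ may be as large as $b(b-2aK)/(4a)$.

### 2.1 The scalar sequence.

By (IV), the polynomial

$$p(t)=\frac{KN}{2}t^2-bt+a$$

has roots $0<r_1\le r_2$. Put $\theta=r_1/r_2$ and $d=\alpha/(KN)$, so that $0\le d<1/2$. The majorizing sequence of [5] is

$$t_0=0,\qquad t_{n+1}=t_n-\frac{p(t_n)}{2p'(t_n)}\left(1+\frac{1}{1-\alpha\,p(t_n)/p'(t_n)^2}\right).$$

In the form (2.2), this reads $t_{n+1}=t_n+s$, where, with $t=t_n$,

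$$u=\frac{p(t)}{-p'(t)},\qquad v=\frac{p(t)}{-p'(t)-\alpha u},\qquad s=\frac{u+v}{2}. \tag{2.3}$$

**Lemma 2.1.** *Assume* (IV). *For $0\le t<r_1$, both denominators in* (2.3) *are positive. The sequence $\{t_n\}$ lies in $[0,r_1)$ and increases strictly to $r_1$. Moreover, for $n\ge0$:*

(a) *if $r_1<r_2$, then* $\displaystyle r_1-t_n\le\frac{(r_2-r_1)\theta^{2^n}}{1-\theta^{2^n}}$;

(b) *if $r_1=r_2$, then* $\displaystyle r_1-t_n=r_1\left(\frac12-\frac{d}{4(2-d)}\right)^n$.

**Proof.** Put $e=r_1-t$ and $f=r_2-t$, so that $0<e\le f$. From $p(t)=\frac{KN}2ef$ and $-p'(t)=\frac{KN}2(e+f)$ we get

$$u=\frac{ef}{e+f},\qquad v=\frac{ef}{e+f-2du}.$$

Thus $e/2\le u<e$. Since $0\le2du<e$, the last denominator lies in $(f,e+f]$, and therefore

$$e/2\le u\le s\le v<e.$$

So each step stays below $r_1$ and at least halves the distance to it.

(a) As $e<f$ and $u\le s<e$,

$$\frac{e-s}{f-s}\le\frac{e-u}{f-u}=\Big(\frac ef\Big)^2.$$

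Hence $r_1-t_n\le\theta^{2^n}(r_2-t_n)$, which rearranges to (a).

(b) Here $u=e/2$ and $v=e/(2-d)$, so $e-s=e\big(\frac12-\frac d{4(2-d)}\big)$. □

### 2.2 The semilocal convergence theorem.

**Theorem 2.2.** *Assume* (I)–(IV) *and $\overline{B(x_0,r_1)}\subseteq\Omega$.*

(i) *The sequence* (2.1) *is well defined and converges to a solution $x^*$ of* (1.1), *with $x_n,x^*\in\overline{B(x_0,r_1)}$. This is the unique solution in $B(x_0,r)\cap\Omega$, where $r=r_2+2(N-b)/(KN)$. For $n\ge0$,*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n, \tag{2.4}$$

$$\|x^*-x_n\|\le r_1-t_n. \tag{2.5}$$

(ii) *The following bounds hold for $n\ge0$.*

(a) *If $r_1<r_2$, then*

$$\|x^*-x_n\|\le\frac{(r_2-r_1)\theta^{2^n}}{1-\theta^{2^n}},$$

*and the inequality is strict when $N>b$, in particular when $\alpha>0$.*

(b) *If $r_1=r_2$, then*

$$\|x^*-x_n\|\le r_1\left(\frac12-\frac d{4(2-d)}\right)^n.$$

**Proof.** Replacing $F$ and $A$ by $b\Gamma_0F$ and $b\Gamma_0A$ changes neither the solutions nor the iterates. So we may suppose that $F'(x_0)=bI$, $\|F(x_0)\|\le a$, $\|A\|\le\alpha$, and that $F'$ has Lipschitz constant $Kb$.

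We use two standard facts. By the Neumann series, if $m>0$ and $\|T-bI\|\le b-m$, then $T$ is invertible and $\|T^{-1}\|\le1/m$ (the Banach lemma). By integrating $F'-F'(w)$ along the segment from $x$ to $x'$, we have, for $x,x',w\in\Omega$,

$$\|F(x')-F(x)-F'(w)(x'-x)\|\le\frac{Kb}2\big(\|x-w\|+\|x'-w\|\big)\|x'-x\|. \tag{2.6}$$

We prove by induction that $x_n$ is defined and

$$\|x_n-x_0\|\le t_n,\qquad\|F(x_n)\|\le p(t_n). \tag{2.7}$$

This is clear for $n=0$. Assume it for some $n$, and write $x,t,y,z$ for $x_n,t_n,y_n,z_n$. Since $N\ge b$,

$$\|F'(x)-bI\|\le Kbt\le KNt=b+p'(t). \tag{2.8}$$

By the Banach lemma, $F'(x)$ is invertible and $\|y\|\le u$. Then

$$\|F'(x)+Ay-bI\|\le b+p'(t)+\alpha u,$$

so $F'(x)+Ay$ is also invertible and $\|z\|\le v$. Thus the step $h=(y+z)/2$ satisfies $\|h\|\le s$. This gives (2.4) and $\|x_{n+1}-x_0\|\le t_{n+1}<r_1$. In particular, $x_{n+1}\in\Omega$.

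Averaging the two equations (2.2), and likewise their scalar versions, we obtain

$$F(x)+F'(x)h=-\tfrac12A(y,z),\qquad p(t)+p'(t)s=-\tfrac12\alpha uv.$$

By (2.6) with $w=x$ and $x'=x+h$, and by Taylor's formula for $p$,

$$2\|F(x+h)\|\le Kb\,s^2+\alpha uv\le KNs^2-\alpha uv=2p(t+s).$$

The middle inequality holds because $K(N-b)\ge2\alpha$ and $s^2\ge uv$. This completes the induction.

By (2.4) and Lemma 2.1, $\{x_n\}$ is a Cauchy sequence, and summing (2.4) shows that its limit $x^*$ satisfies (2.5). Letting $n\to\infty$ in (2.7) gives $x^*\in\overline{B(x_0,r_1)}$ and $F(x^*)=0$.

Next, $r>r_1$, because either $N>b$, or $N=b$ and then $r_2>r_1$ by (IV). So $x^*\in B(x_0,r)$. If $y^*\in\Omega$ is a different solution, then (2.6) with $x=x^*$, $x'=y^*$, $w=x_0$ gives

$$b\le\frac{Kb}2\big(r_1+\|y^*-x_0\|\big).$$

Since $r_1+r_2=2b/(KN)$, this says that $\|y^*-x_0\|\ge2/K-r_1=r$. Part (i) is proved.

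The bounds in (ii) follow from (2.5) and Lemma 2.1. Finally, let $N>b$. For $n\ge1$ we have $t>0$, so the second inequality in (2.8) is strict and $\|y\|\le p(t)/(b-Kbt)<u$. Hence (2.4) is strict for $n\ge1$, and its sum (2.5) is strict for every $n\ge0$. □

**Remark 2.1.** In [5], the inequality in (ii)(a) is stated as strict also for $N=b$. In that case $\alpha=0$, the iteration is Newton's method, and strictness can fail. Take $X=Y=\Omega=\mathbb R$, $F=p$, $A=0$, $x_0=0$ and $2aK<b$. All the hypotheses of [5] hold, $x_n=t_n$ and $s=u$, so (ii)(a) is an equality for every $n$. With this necessary correction, Theorem 2.2 contains the whole of [5, Theorem 2.4]. The side statements made there, that $d$, $\theta$ and $\theta(1-d)$ are less than $1$ when $r_1<r_2$, are immediate from $0\le d<1/2$.

## 3 Applications.

The first example shows that the coefficient $2$ of $\alpha/K$ in (IV) cannot be lowered if (2.4) is to hold. It makes no claim about the weakest condition for convergence alone.

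**Example 3.1.** Fix $K,b,\alpha>0$ and $N$ with $b\le N<b+2\alpha/K$. On $\mathbb R$, take

$$F(x)=\frac{Kb}2x^2-bx+a,\qquad A(y,z)=-\alpha yz,\qquad x_0=0.$$

For small $a>0$, conditions (I)–(IV) hold except for the lower bound on $N$. As $a\to0$, the quantities $y,z,u,v$ of the first step all equal $a/b+O(a^2)$. The two averaged identities in the proof of Theorem 2.2 give

$$F(x_1)=\frac{(Kb+\alpha)a^2}{2b^2}+O(a^3),\qquad p(t_1)=\frac{(KN-\alpha)a^2}{2b^2}+O(a^3).$$

Moreover, $x_2-x_1=F(x_1)/b+O(a^3)$ and $t_2-t_1=p(t_1)/b+O(a^3)$. Since $Kb+\alpha>KN-\alpha$, inequality (2.4) fails at $n=1$ for all small $a$.

The second example illustrates the larger range of $\alpha$.

**Example 3.2.** On $\Omega=\mathbb R^2$ with the maximum norm, consider the system of [5, Example 3.2],

$$F(\xi,\eta)=\big(\xi^2-2\eta+\tfrac13,\ \eta^2-4\xi+\tfrac23\big),\qquad x_0=(0,0),$$

with $A(y,z)=\alpha(y_1z_1,\,y_2z_2)$. Conditions (I)–(III) hold with $K=1$, $b=2$ and $a=1/3$. The theorem of [5] requires $\alpha<1$, whereas Theorem 2.2 applies for $0\le\alpha\le2$ with $N=2+2\alpha$.

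For the value $\alpha=0.9$ used in [5], the least admissible $N$ drops from $5.6$ to $3.8$, and $\theta$ drops from about $0.590$ to about $0.246$. For $\alpha=2$ we have $A=F''$, so (2.1) is the super-Halley method itself. Then $r_1=r_2=d=1/3$, and the iterates converge to the only solution in $B(x_0,5/3)$.
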